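# Exact Minimax Risk and Adaptation in Density Deconvolution with Small Berkson Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the density of $X+\eta$ from a sample of $X+\xi$, where the scale $\sigma$ of the Berkson error $\eta$ may depend on the sample size. Rimal and Pensky (2018) bounded the risk of a kernel estimator in this problem over a Sobolev ball. Under a derivative condition on the characteristic function of $\xi$, we find the order of the minimax risk over all estimators, for every Sobolev index and uniformly in $\sigma\in[0,1]$. One bandwidth, which does not depend on the Berkson error, attains this order. If the characteristic function of $\eta$ has a monotone modulus and the Sobolev index exceeds a critical value, we also find the exact constant. A data-driven estimator attains this constant when the characteristic function of $\xi$ decays more slowly than exponentially. For faster decay, adaptation costs essentially a factor $\ln\ln n$ in the sample size, and this cost cannot be avoided in general.

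## 1 Introduction

A recorded exposure or income often differs from the quantity of interest in two ways. The instrument adds noise to a nominal value $X$, and the individual value fluctuates around $X$. The second effect was described by Berkson (1950). One observes the i.i.d. variables
$$Y_i=X_i+\xi_i,\qquad i=1,\dots,n,$$
and estimates the pdf $f_W$ of $W=X+\eta$. Here $X,\xi,\eta$ are independent, the pdf $f_X$ is unknown, and both error laws are known. The Berkson error has pdf $f_\eta(x)=\sigma^{-1}g(x/\sigma)$, where $\sigma\in[0,1]$ may depend on $n$. The value $\sigma=0$ means $W=X$.

For a fixed law of $\eta$, Delaigle (2007) obtained upper bounds on the integrated risk. Pensky (2017) gave minimax bounds for estimation at a point and indicated an extension to the global error. Kim and Sen (2026) studied polynomial rates and their optimality when both errors are normal. Small $\sigma$ was considered by Long et al. (2016) for $\xi=0$, and by Rimal and Pensky (2018) for general $\xi$. The main theorem of the latter paper lists bandwidths and risk bounds for the sinc kernel estimator in eight cases. It does not bound the risk of other estimators from below and gives no constants. Our comparisons refer to its arXiv version of October 2018. As we recall, the later journal version adds a Lepski-type bandwidth selector, and its tables may differ.

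Exact constants are known in several problems without Berkson errors. The theory starts with Pinsker (1980). It was carried over to densities on the line by Golubev (1992), Dalelane (2005), Rigollet (2006) and Efromovich (2008), among others. Efromovich (1997) and Butucea and Tsybakov (2004) found exact constants in deconvolution problems where the bias dominates, and Lacour (2006) computed upper rates when both densities are supersmooth. In our problem the dominant part of the risk changes with $\sigma$, and the rate ranges from logarithmic to parametric.

The objective of this paper is a minimax theory that is uniform in $\sigma$. Let $k$ be the Sobolev index of $f_X$, and let $b$ be the exponent of the exponential decay of the characteristic function of $\xi$, with $b=0$ for polynomial decay.

- Theorem 1 gives the minimax risk up to a factor $1+o(1)$ when $2k>b-1$.
- Theorem 2 gives its order for every $k>0$. It changes four of the eight cases of Rimal and Pensky (2018) and reveals a different regime for $2k<b-1$.
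- Theorems 3 and 4 determine the cost of not knowing the Sobolev ball.

We write $f^*(s)=\int e^{isx}f(x)\,dx$, $\langle s\rangle=(1+s^2)^{1/2}$ and $x_+=\max(x,0)$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, never depend on $n$, $\sigma$ or $f_X$, unless $\sigma$ is said to be fixed. The terms $o(1)$ are uniform in the same sense, and $n$ is always large enough.

Section 2 introduces the estimators and the assumptions. Section 3 states the results, Section 4 discusses them, and Section 5 contains the proofs.

## 2 Construction of the deconvolution estimators

Let $\psi$ be the characteristic function of $\xi$, and put
$$\hat f_Y^*(s)=\frac1n\sum_{j=1}^ne^{isY_j},\qquad v(s)=\frac1{n|\psi(s)|^2},\qquad w(s)=|g^*(\sigma s)|^2 .$$
All our estimators have the form
$$\hat f_{W,\lambda}(x)=\frac1{2\pi}\int e^{-isx}\,\lambda(s)\,\frac{g^*(\sigma s)\hat f_Y^*(s)}{\psi(s)}\,ds, \tag{2.1}$$
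where $\lambda$ is even and takes values in $[0,1]$. We use the following assumptions.

**(A1)** $|\psi(s)|\asymp\langle s\rangle^{-a}\exp(-d|s|^b)$, where $a,b,d\ge0$ and $b=0$ iff $d=0$.

**(A2)** $|g^*(s)|\asymp\langle s\rangle^{-\alpha}\exp(-\gamma|s|^\beta)$, where $\alpha,\beta,\gamma\ge0$ and $\beta=0$ iff $\gamma=0$.

**(A3)** $f_X$ belongs to the set $\mathcal S(k,B)$ of pdfs with $\|f\|_k^2:=\int|f^*(s)|^2\langle s\rangle^{2k}ds\le B^2$, where $k,B>0$.

**(A4)** For some $s_0\ge1$, $\psi$ is continuously differentiable on $[s_0,\infty)$ and satisfies $|\psi'(s)|\le Cs^{b-1}|\psi(s)|$ there.

**(A5)** $|g^*|$ is nonincreasing on $[0,\infty)$.

Conditions (A1)–(A3) are those of Rimal and Pensky (2018), except that we also allow $\xi=0$. Derivative conditions such as (A4) are customary in lower bounds for deconvolution (Fan, 1991). Condition (A4) holds for $\xi=0$, for gamma errors, and for centered normal, Laplace and symmetric stable errors. Condition (A5) replaces (A2) in the results on exact constants. It holds for normal, Laplace, gamma, logistic, Student and stable $g$. Conditions (A1) and (A3) are assumed throughout.

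**The kernel estimator.** Let $m=\min(b-1-2k,0)-2a$ and
$$T=n^{1/(2k+2a+1)}\ \text{ if } b=0,\qquad T=\Big[\frac1{2d}\Big(\ln n+\frac mb\ln\ln n\Big)\Big]^{1/b}\ \text{ if } b>0. \tag{2.2}$$
The choice $\lambda_T(s)=I(|s|\le T)$ gives the sinc kernel estimator with bandwidth $h=1/T$. This bandwidth involves neither $\sigma$ nor $g$.

**The Pinsker-type estimator.** Put $G(s)=\big(\sqrt{w(s)}-\kappa\langle s\rangle^k\big)_+$, where $\kappa>0$ solves
$$\int v(s)\langle s\rangle^kG(s)\,ds=\kappa B^2. \tag{2.3}$$
The left side is continuous and nonincreasing in $\kappa$, positive for $\kappa<1$, and zero at $\kappa=1$. Hence the root exists and is unique. Let $\lambda_P=G/\sqrt w$, with $0/0=0$. This estimator soft-thresholds the characteristic function of the Berkson error at the level $\kappa\langle s\rangle^k$.

**The adaptive estimator.** We use the penalized blockwise Stein rule of Cavalier and Tsybakov (2001), which Rigollet (2006) and Efromovich (2008) studied in related forms for direct observations. Let $\varrho=(1+b)/2$ if $b<1$, and $\varrho=b+1$ if $b\ge1$. For $j\ge0$ put
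$$t_j=j^{1/\varrho},\quad \mathcal I_j=[t_j,t_{j+1}),\quad l_j=t_{j+1}-t_j,\quad V_j=\int_{\mathcal I_j}v,\quad j_0=\lceil\ln n\rceil .$$
If $b<1$, set $\ell_n=1$ and $\tau_j=1+l_j^{-1/16}$. If $b\ge1$, take any sequence $\ell_n\le\ln n$ with $\ell_n/\ln\ln n\to\infty$, and set $\tau_j=(\ell_n\ln\ln n)^{1/2}$. For $|s|\in\mathcal I_j$, define $\hat\lambda(s)=1$ if $j<j_0$, and
$$\hat\lambda(s)=\Big(1-\frac{\tau_jl_j}{n\int_{\mathcal I_j}|\hat f_Y^*|^2}\Big)_+I(V_j\le1)\qquad\text{if } j\ge j_0 .$$
The function $\hat\lambda$ has compact support and does not depend on $k$, $B$, $\sigma$ or $g$. Thus $\hat f_{W,\hat\lambda}$ is the convolution of $f_\eta$ with a single estimator of $f_X$.

## 3 Estimation error

For an estimator $\tilde f$ of $f_W$, define the maximal MISE and the minimax risk by
$$\Delta(\tilde f)=\sup_{f_X\in\mathcal S(k,B)}E\int(\tilde f-f_W)^2,\qquad R(n,\sigma)=\inf_{\tilde f}\Delta(\tilde f).$$
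The infimum is over all estimators. The results are expressed through
$$P(n,\sigma)=\frac1{2\pi}\int v\sqrt w\,G,\qquad V=\int_0^Twv,\qquad U=\frac{w(T)}{T^{2k}+\gamma\sigma^\beta T^{\beta-1}},$$
where $U$ is used only under (A2). The definition of $P(n,\sigma)$ makes sense for real $n>0$. The first two statements give upper bounds.

**Lemma 1.** *Under (A2), $\Delta(\hat f_{W,\lambda_T})\lesssim U+V$.*

**Lemma 2.** *For every $g$, one has $\Delta(\hat f_{W,\lambda_P})\le P(n,\sigma)$ and $P(n,\sigma)\gtrsim V$. Moreover,*
$$P(n,\sigma)=\max\Big\{\frac1{2\pi}\int\frac{w\,\theta v}{\theta+v}:\ \theta\ge0,\ \int\theta\langle s\rangle^{2k}\le B^2\Big\}. \tag{3.1}$$

The main results show that no estimator improves on these bounds.

**Theorem 1.** *Let (A4) and (A5) hold and let $2k>b-1$. Then*
$$\lim_{n\to\infty}\ \sup_{0\le\sigma\le1}\Big|\frac{R(n,\sigma)}{P(n,\sigma)}-1\Big|=0 .$$
*In particular, $\hat f_{W,\lambda_P}$ is asymptotically minimax, with the exact constant, along every sequence $\sigma=\sigma_n\in[0,1]$.*

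**Theorem 2.** *Let (A2) and (A4) hold. Then for every $k>0$, uniformly in $\sigma\in[0,1]$,*
$$R(n,\sigma)\asymp\Delta(\hat f_{W,\lambda_T})\asymp U+V. \tag{3.2}$$

We next evaluate (3.2), numbering the cases as in Rimal and Pensky (2018). For $\beta>b>0$, put
$$s_\sigma=\Big(\frac{db}{\gamma\beta\sigma^\beta}\Big)^{1/(\beta-b)},\qquad \sigma_*=\Big(\frac{db}{\gamma\beta}\Big)^{1/\beta}T^{b/\beta-1}\asymp(\ln n)^{1/\beta-1/b}.$$
For $\beta=b>0$, put $\vartheta=\gamma\sigma^b/d$.

| Case | Condition | Order of $R(n,\sigma)$ |
|---|---|---|
| I) $b=\beta=0$ | $\alpha>a+1/2$ | $n^{-1}\sigma^{-(2a+1)}$ |
| II) $b=\beta=0$ | $\alpha=a+1/2$ | $n^{-1}\sigma^{-(2a+1)}\ln(e\sigma T)$ |
| III) $b=\beta=0$ | $\alpha<a+1/2$ | $\sigma^{-2\alpha}T^{-2k-2\alpha}$ |
| IV) $b=0,\ \beta>0$ | | $n^{-1}\sigma^{-(2a+1)}$ |
| V) $\beta>b>0$ | $\sigma\le(1-\varepsilon)\sigma_*$ | $(\sigma T)^{-2\alpha}e^{-2\gamma(\sigma T)^\beta}/(T^{2k}+\sigma^\beta T^{\beta-1})$ |
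| | $\sigma\ge\sigma_*$ | $n^{-1}s_\sigma^{2a+1-b/2}(\sigma s_\sigma)^{-2\alpha}e^{2d(1-b/\beta)s_\sigma^b}$ |
| VI) $b=\beta>0$ | $\vartheta\le1-\varepsilon$ | $(\sigma T)^{-2\alpha}(nT^m)^{-\vartheta}/(T^{2k}+\sigma^bT^{b-1})$ |
| VII) $b>0,\ \beta=0$ | | $\sigma^{-2\alpha}T^{-2k-2\alpha}$ |
| VIII) $b>\beta>0$ | | $(\sigma T)^{-2\alpha}e^{-2\gamma(\sigma T)^\beta}/(T^{2k}+\sigma^\beta T^{\beta-1})$ |

*Table 1. Minimax rates for $\sigma T>1$, with $\varepsilon\in(0,1)$ fixed. The remaining values of $\sigma$ in Cases V and VI are covered by (3.2).*

**Corollary 1.** *Let (A2) and (A4) hold.*

*(i) If $\sigma T\le1$, then $R(n,\sigma)\asymp T^{-2k}$. If $\sigma T>1$, the rates are those of Table 1.*

*(ii) In Case V, the estimator with zero bandwidth, $\lambda\equiv1$, is rate optimal for $\sigma\ge\sigma_*$. For $0<\sigma\le(1-\varepsilon)\sigma_*$, its maximal risk is at least $n^cR(n,\sigma)$ for some $c>0$.*

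*(iii) In Case VI with fixed $\sigma$, $0<\vartheta<1$ and $2k<b-1$, one has $R(n,\sigma)/P(n,\sigma)\to0$.*

By part (iii), the condition $2k>b-1$ in Theorem 1 is sharp, except possibly for the endpoint. For normal errors the exact risk has a closed form.

**Corollary 2.** *Let $\xi\sim N(0,1)$, $\eta\sim N(0,\sigma^2)$ and $k>1/2$. Then, uniformly in $0\le\sigma^2\le1-\varepsilon$ and with $0^0=1$,*
$$R(n,\sigma)=\frac{B^2\,(1+o(1))}{2\pi(1-\sigma^2)(\ln n)^k}\left[\frac{\sigma^2(\ln n)^{k-1/2}}{(2-\sigma^2)B^2n}\right]^{\sigma^2}.$$

The last two theorems deal with unknown $k$ and $B$.

**Theorem 3.** *Let (A4) and (A5) hold. For all $k,B>0$, uniformly in $\sigma\in[0,1]$,*
$$\Delta(\hat f_{W,\hat\lambda})\le(1+o(1))\,P(n/\ell_n,\sigma).$$
*If $2k>b-1$, the right side is at most $(1+o(1))R(\lfloor n/\ell_n\rfloor,\sigma)$. In particular, for $b<1$ the estimator attains the exact minimax risk for all $k$ and $B$. If (A2) holds in place of (A5) and $2k>b-1$, then $\Delta(\hat f_{W,\hat\lambda})\lesssim R(\lfloor n/\ell_n\rfloor,\sigma)$.*

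**Theorem 4.** *Let (A2) and (A4) hold with $b=\beta\ge1$. Fix $\sigma$ with $0<\vartheta<1$, and let $(b-1)/2<k_1<k_2$. Write $\Delta_i$ and $R_i$ for the maximal and minimax risks over $\mathcal S(k_i,B)$. Then*
$$\inf_{\tilde f}\max_{i=1,2}\frac{\Delta_i(\tilde f)}{R_i(n,\sigma)}\gtrsim(\ln\ln n)^{\vartheta},\qquad\text{while}\qquad\max_{i=1,2}\frac{\Delta_i(\hat f_{W,\hat\lambda})}{R_i(n,\sigma)}\lesssim\ell_n^{\vartheta}.$$

## 4 Discussion

Theorem 2 shows that the rates of Rimal and Pensky (2018) in Cases I, III, IV and VII are minimax. The other entries of their Table 2 change as follows.

- In Case II, $\ln n$ is replaced by $\ln(e\sigma T)$, which is smaller near the threshold $\sigma=1/T$.
- In Case V, the zero bandwidth is recommended there once $\sigma$ exceeds a threshold of order $(\ln n)^{-1/b}$. The correct threshold is the larger quantity $\sigma_*$. For $\sigma\asymp(\ln n)^{-1/b}$, the risk of the zero bandwidth tends to infinity, whereas the minimax risk has order $(\ln n)^{-2k/b}$.
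- In Case VI, the power of $n$ is $-\gamma\sigma^b/d$ rather than $-2\gamma\sigma^b$, and the power of $\ln n$ depends on $\sigma$.
- In Case VIII, the power of $\ln n$ is different and the factor $e^{-2\gamma(\sigma T)^\beta}$ appears.

As far as rates are concerned, the bandwidth never needs to be tuned to the Berkson error. For $b<1$, Theorem 3 gives the same conclusion at the level of constants: one estimator of $f_X$ is optimal for every Berkson law satisfying (A5). In the normal model of Corollary 2, the choice $\ell_n=(\ln\ln n)^2$ attains the exact constant whenever $\sigma^2\ln\ln\ln n\to0$. A loss from adaptation under the $L_2$ risk, as in Theorem 4, was found earlier by Tsybakov (2000) in a severely ill-posed sequence model.

The change at $2k=b-1$ comes from the inequality $|f_X^*|\le1$. When $w$ decays quickly, the maximizer in (3.1) places energy of order $T^{-2k}$ on a frequency band of width $T^{1-b}$. No characteristic function can do this if $2k<b-1$. For normal errors the critical index is $k=1/2$.

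We have not found the exact constant for $2k\le b-1$ or for non-monotone $|g^*|$. Optimal adaptation for $2k\le b-1$ and the multivariate problem are also not treated.

## 5 Proofs

### 5.1 Proofs of the statements in the paper

Call $w$ a *monotone weight* if $w(s)=w_1(\sigma s)$ for a fixed nonnegative function $w_1$ that is even, continuous and nonincreasing on $[0,\infty)$, with $w_1(0)=1$. Under (A5), $|g^*(\sigma s)|^2$ is such a weight. Under (A2), we replace it by the monotone weight $\langle\sigma s\rangle^{-2\alpha}e^{-2\gamma|\sigma s|^\beta}$, which changes all weighted risks by bounded factors. The proofs of Theorems 1 and 3 apply to any monotone weight.

For estimators $\hat\phi$ of $f_X^*$, let
$$R_w=\inf_{\hat\phi}\sup_{f\in\mathcal S(k,B)}\frac1{2\pi}E\int w\,|\hat\phi-f^*|^2 .$$
Given $\tilde f$, take $\hat\phi(s)=\tilde f^*(s)/g^*(\sigma s)$ wherever the denominator is nonzero. Plancherel's theorem gives $R(n,\sigma)\ge R_w$ under (A5), and $R(n,\sigma)\gtrsim R_w$ under (A2).

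By (A1) and (2.2), $v(T)\asymp T^{\min(b-1-2k,0)}$. L'Hôpital's rule, applied to the bounds in (A1), gives
$$\int_0^Tv\asymp v(T)T^{1-b}\asymp T^{-\max(2k,b-1)},\qquad\int_0^Tv\langle s\rangle^{2k}\asymp T^{2k}\int_0^Tv,\qquad\int_0^T\sqrt v\asymp\sqrt{v(T)}\,T^{1-b}. \tag{5.1}$$
A monotone weight is at least $1/2$ on a fixed neighborhood of zero and at least $w(T)$ on $[0,T]$. Hence
$$V\gtrsim n^{-1},\qquad V\gtrsim w(T)\,T^{-\max(2k,b-1)}. \tag{5.2}$$
Put $\Lambda=T^{(b-1)_+}$. Condition (A4) and the uniform continuity of $\ln|\psi|$ on compact sets imply the following property.

**(R)** For $0\le s,s'\le CT$, the ratio $v(s)/v(s')$ is bounded if $\Lambda|s-s'|$ is bounded, and tends to one uniformly as $\Lambda|s-s'|\to0$.

Finally, for nonrandom $\lambda$,
$$2\pi E\int(\hat f_{W,\lambda}-f_W)^2=\int|g^*(\sigma s)|^2\big[(1-\lambda)^2|f_X^*|^2+\lambda^2v\,(1-|f_Y^*|^2)\big]ds. \tag{5.3}$$
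The lower bounds use the notation and Lemmas 3–5 of Section 5.2.

**Proof of Lemma 1.** The variance part of (5.3) is $\lesssim V$. Let $\nu=\gamma\sigma^\beta T^{\beta-1}$. By the mean value theorem,
$$c\,e^{-C\nu t}\le w(T+t)/w(T)\le e^{-c\nu t},\qquad0\le t\le1. \tag{5.4}$$
Put $\delta_0=T^{-2k}$. Use $|f_X^*|\le1$ on $[T,T+\delta_0]$ and (A3) beyond this interval:
$$\int_T^\infty w|f_X^*|^2\le\int_T^{T+\delta_0}w+B^2\delta_0\,w(T+\delta_0)\le(1+B^2)\int_T^{T+\delta_0}w .$$
By (5.4), the last integral is $\lesssim w(T)/(\delta_0^{-1}+\nu)=U$. ∎

**Proof of Lemma 2.** This is Pinsker's saddle point calculation. Since $\sqrt w=G+\kappa\langle s\rangle^k$ where $G>0$, (2.3) gives
$$2\pi P(n,\sigma)=\kappa^2B^2+\int vG^2. \tag{5.5}$$
Also $w(1-\lambda_P)^2\le\kappa^2\langle s\rangle^{2k}$ and $w\lambda_P^2=G^2$. The risk bound now follows from (5.3).

For every real $\lambda$, one has $\theta v/(\theta+v)\le(1-\lambda)^2\theta+\lambda^2v$. Taking $\lambda=\lambda_P$ shows that the right side of (3.1) is at most $P(n,\sigma)$. Put
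$$r(s)=\Big(\frac{\sqrt{w(s)}}{\kappa\langle s\rangle^k}-1\Big)_+ .$$
By (2.3) and the identity $r/(1+r)=\lambda_P$,
$$2\int_0^\infty rv\langle s\rangle^{2k}=B^2,\qquad\pi P(n,\sigma)=\int_0^\infty\frac{wvr}{1+r}. \tag{5.6}$$
So $\theta=rv$ attains the maximum. By (5.1), $\theta=c\,vI(|s|\le T)$ is admissible in (3.1) for small $c$, which gives $P(n,\sigma)\gtrsim V$. ∎

**Proof of Theorem 1.** By Lemma 2, it suffices to show that $R_w\ge(1-o(1))P(n,\sigma)$.

The function $r$ is nonincreasing on $[0,\infty)$. If $r(s)>0$ for some $s>T$, then $1+r\ge(\langle s\rangle/\langle T\rangle)^k$ on $[0,T]$. Since $2k>b-1$, (5.1) gives $\int_0^Tv\langle s\rangle^{2k}\asymp1$. Thus (5.6) forces $r=0$ on $[C_0T,\infty)$ for some constant $C_0$.

Fix $\varepsilon\in(0,1/2)$ and an integer $N\ge1$. Choose a symmetric $C^1$ density $\varpi$ supported in some $[-M,M]$, with variance at most 1 and Fisher information $I(\varpi)\le1+\varepsilon$. A smooth truncation of the standard normal density has these properties. Fix $\omega$ with $(b-1)_+<\omega<2k$. We apply Lemma 4 with
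$$L=T^\omega,\quad\delta=2\pi/L,\quad u_j=j\delta,\quad J=\lceil C_0T/\delta\rceil,\quad r_j=(1-\varepsilon)\min\{r(u_j),1/\varepsilon\}.$$
Note that $\delta\Lambda\to0$. We must check the two conditions that define a good $z$.

*The Sobolev condition.* Let $a_j=\delta r_jv(u_j)\langle u_{j+N}\rangle^{2k}$. By (R) and the monotonicity of $r$,
$$a_j\le(1-\varepsilon+o(1))\int_{u_{j-1}}^{u_j}rv\langle s\rangle^{2k},\qquad\text{so}\qquad2\sum_ja_j\le(1-\varepsilon+o(1))B^2 .$$
If $u_j\ge1$, the same two facts give $a_j\lesssim\delta\Lambda\int_{u_j-1/\Lambda}^{u_j}rv\langle s\rangle^{2k}\lesssim\delta\Lambda$. If $u_j<1$, then $a_j\lesssim\delta/n$. Hence $\max_ja_j\to0$ and $\sum_ja_j^2\to0$.

By Chebyshev's inequality, $\sum_ja_j(z_{j1}^2+z_{j2}^2)\le(1-\varepsilon/2)B^2$ with probability tending to one. Changing one coordinate changes this sum by at most $M^2\max_ja_j=o(1)$. By (5.11) and $\|p\|_k\to0$, on this event $\|f_z\|_k\le B$ holds after any change of one coordinate.

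*The uniform condition.* Recall that $\theta_j=r_jv(u_j)$. By (R), (5.1) and (5.6),
$$\sum_j\theta_j\lesssim L\int_0^\infty\min(r,1/\varepsilon)\,v\lesssim L\Big(\int_0^Tv+B^2T^{-2k}\Big)\lesssim T^{\omega-2k}.$$
The function $Z$ is a trigonometric polynomial of degree at most $J$ in $\delta x$. By Bernstein's inequality for its derivative, $\sup|Z|$ is at most twice the maximum of $|Z|$ over $8J$ equispaced points of a period. Hoeffding's inequality then gives
$$\Pr(\sup|Z|>\varepsilon/2)\le16J\exp(-cT^{2k-\omega})\to0 .$$
Changing one coordinate changes $Z$ by at most $2M\max_j\sqrt{2\theta_j}=o(1)$.

*Conclusion.* Lemma 4 now applies. Since
$$\frac{r_j}{1+r_j}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{r(u_j)}{1+r(u_j)},$$
it gives
$$R_w\ge\frac{(1-\varepsilon)^3}{(1+\varepsilon)^2}\,\frac{Q^2}\pi\sum_{j=N}^J\delta\,w(u_{j+N})\,v(u_j)\frac{r(u_j)}{1+r(u_j)} .$$
By (R) and the monotonicity of $w$ and $r$, the $j$th term is at least $1-o(1)$ times the integral of $wvr/(1+r)$ over $[u_{j+N},u_{j+N+1}]$. These intervals cover the support of $r$ in $[u_{2N},\infty)$. The integral over $[0,u_{2N}]$ is $O(\delta/n)$, which is $o(P(n,\sigma))$ by Lemma 2 and (5.2).

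By (5.6), the sum is therefore at least $(1-o(1))\pi P(n,\sigma)$. All the estimates are uniform in $\sigma$. Let $n\to\infty$, and then let $\varepsilon\to0$ and $N\to\infty$, so that $Q\to1$. ∎

**Proof of Theorem 2.** By Lemma 1, it suffices to show that $R_w\gtrsim U+V$. If $2k>b-1$, the preceding proof, Lemma 2 and (5.2) give $R_w\gtrsim V\gtrsim w(T)T^{-2k}\ge U$.

Now let $2k\le b-1$. Then $v(T)\asymp1$ and $\Lambda=T^{b-1}\to\infty$. Take $N=1$.

*The term $V$.* Apply Lemma 4 with $\varepsilon=1/2$, a fixed $\varpi$, $L=C\Lambda$ for a large constant $C$, $J=\lfloor T/\delta\rfloor$ and $r_j=c_1$. By (R) and (5.1),
$$\sum_j\sqrt{\theta_j}\lesssim\sqrt{c_1}\,L\int_0^T\sqrt v\lesssim\sqrt{c_1},\qquad\delta\sum_j\theta_j\langle u_{j+1}\rangle^{2k}\lesssim c_1 .$$
For a small constant $c_1$, every $z$ is therefore good. Using (R) and (5.2), we get
$$R_w\gtrsim\delta\sum_jw(u_{j+1})v(u_j)\gtrsim\int_{2\delta}^Twv=V-O(\delta/n)\gtrsim V .$$

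*The term $U$.* Apply Lemma 5 with $3\delta=1/(T^{2k}+\nu)$, $u=T+2\delta$ and a small constant $\epsilon$. Here $L\gtrsim T^{2k}$, so $\|p\|_k\to0$ and $\|f_1-f_0\|_k^2\lesssim\epsilon^2T^{2k}/L\lesssim\epsilon^2$. Thus $f_0,f_1\in\mathcal S(k,B)$.

Use Lemma 3(a), (A1), (A4) and the inequality $(T+\delta)^b\ge T^b+b\Lambda\delta$. They give
$$n\mathcal J(u)\lesssim(1+\Lambda^2\delta^2)\,e^{-2db\Lambda\delta}/v(T)\lesssim1 .$$
By Lemma 5 and (5.4), $R_w\gtrsim\delta\,w(T+3\delta)\gtrsim U$. ∎

**Proof of Corollary 1.** (i) If $\sigma T\le1$, then $w\asymp1$ on $[0,T]$ and $\nu\lesssim1/T$. Hence $U\asymp T^{-2k}$, and $V\lesssim T^{-2k}$ by (5.1). Now let $\sigma T>1$.

*Cases I–IV.* Here $U\lesssim V$ by (5.2). Splitting the integral at $s=1/\sigma$ gives
$$V\asymp n^{-1}\sigma^{-(2a+1)}\Big(1+\int_1^{\sigma T}y^{2a-2\alpha}e^{-2\gamma y^\beta}dy\Big).$$
Together with $n=T^{2k+2a+1}$, this yields the four entries.

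*Cases VI–VIII, and Case V with $\sigma\le(1-\varepsilon)\sigma_*$.* Let $\phi(s)=2ds^b-2\gamma\sigma^\beta s^\beta$, so that $wv\asymp n^{-1}\langle s\rangle^{2a}\langle\sigma s\rangle^{-2\alpha}e^{\phi(s)}$. In these cases $\phi'(s)\ge cs^{b-1}$ on $[s_1,T]$ for a constant $s_1$, and $\phi$ is bounded on $[0,s_1]$. Therefore $\phi(s)\le\phi(T)-c(T^b-s^b)+C$ on $[0,T]$, and
$$V\lesssim w(T)v(T)T^{1-b}\asymp w(T)/(T^{2k}+T^{b-1}).$$
The inequality $\phi'(T)\ge0$ implies $\nu\lesssim T^{b-1}$. Thus $V\lesssim U$, and the table lists the order of $U$. In Case VI we also use $e^{2dT^b}\asymp nT^m$.

*Case V with $\sigma\ge\sigma_*$.* Now $c\le s_\sigma\le T$ and $\nu\gtrsim T^{b-1}$, so $U\lesssim V$ by (5.2). We have $\phi(s_\sigma y)=2ds_\sigma^b\,(y^b-by^\beta/\beta)$. The fixed function in parentheses has a unique maximum, which is nondegenerate and lies at $y=1$. By Laplace's method, the integrals of $wv$ over $[0,s_\sigma]$ and over $[0,\infty)$ both have the order given in the table. The quantity $V$ lies between them.

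(ii) By (5.3), the maximal risk for $\lambda\equiv1$ has order $\int_0^\infty wv$. For the lower bound, take $f_X=p$ and let $L\to\infty$. The first claim follows from the last step of (i).

If $\sigma\le(1-\varepsilon)\sigma_*$, then $\phi'(s)\ge cs^{b-1}$ on $[T,(1+c')T]$ for some $c'>0$. Hence $\int_0^\infty wv\gtrsim w(T)v(T)e^{cT^b}$, with a smaller $c$. The second claim follows because $T^b\asymp\ln n$, $v(T)$ has the order of a power of $T$, and $R(n,\sigma)\lesssim w(T)$.

(iii) Define $T'$ by (2.2) with $b-1-2k-2a$ in place of $m$. Then $\int_0^{T'}v\asymp T^{-2k}$, so $\theta=c\,vI(|s|\le T')$ is admissible in (3.1). This gives
$$P(n,\sigma)\gtrsim w(T')T^{-2k}\asymp w(T)\,T^{-2k-\vartheta(b-1-2k)}.$$
By (i), $R(n,\sigma)\asymp w(T)T^{1-b}$. So $P/R\gtrsim T^{(1-\vartheta)(b-1-2k)}\to\infty$. ∎

**Proof of Corollary 2.** Here $v=e^{s^2}/n$ and $w=e^{-\sigma^2s^2}$. Let $[-S,S]$ be the support of $r$, and put $y=S^2-s^2$ and $\varsigma=\sigma^2+k/S^2$. On the support,
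$$1+r=e^{\sigma^2y/2}\big(1-y/\langle S\rangle^2\big)^{-k/2}.$$
The first identity in (5.6) forces $S\to\infty$. For fixed $y$, we then have $\ln(1+r)=(1+o(1))\varsigma y/2$.

For $s\ge S/2$, one has $r/(1+r)\le\ln(1+r)\le2\varsigma y$ and $1+r\le2^ke^{y/2}$. The range $s<S/2$ contributes a fraction $O(e^{-cS^2})$ of each integral in (5.6). Divide these integrals by $\varsigma$ and apply dominated convergence along any sequence on which $\sigma$ converges. We obtain
$$B^2\sim\frac{e^{S^2}S^{2k-1}}n\int_0^\infty e^{-y}(e^{\varsigma y/2}-1)\,dy\sim\frac{e^{S^2}S^{2k-1}}n\cdot\frac\varsigma{2-\sigma^2},$$
$$\pi P\sim\frac{e^{(1-\sigma^2)S^2}}{2nS}\int_0^\infty e^{-(1-\sigma^2)y}(1-e^{-\varsigma y/2})\,dy\sim\frac{e^{(1-\sigma^2)S^2}}{2nS}\cdot\frac\varsigma{(1-\sigma^2)(2-\sigma^2)} .$$
Therefore $P\sim B^2S^{-2k}e^{-\sigma^2S^2}/(2\pi(1-\sigma^2))$. The first relation gives $S^2\sim\ln n$ and
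$$e^{-S^2}\sim\frac{\varsigma\,(\ln n)^{k-1/2}}{(2-\sigma^2)B^2n}.$$
For $\sigma>0$, we have $1\le(\varsigma/\sigma^2)^{\sigma^2}\le e^{k/S^2}\to1$, so $\varsigma^{\sigma^2}$ may be replaced by $(\sigma^2)^{\sigma^2}$. For $\sigma=0$ both equal one. Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** Write $\ell=\ell_n$. Since $l_jt_j^{b-1}\asymp t_j^{b-\varrho}\to0$, (A4) shows that the ratio of the maximum to the minimum of $v$ on $\mathcal I_{j-1}\cup\mathcal I_j$ tends to one as $j\to\infty$. Hence $V_j/V_{j-1}\to1$. Neither ratio depends on $n$. Put
$$\Theta_j=\int_{\mathcal I_j}|f_X^*|^2,\qquad D_j=E\int_{\mathcal I_j}|\hat\lambda\hat f_Y^*/\psi-f_X^*|^2 .$$

*One block.* We claim that, uniformly in $j\ge j_0$,
$$D_j\le(1+o(1))\frac{\Theta_j\,\ell V_j}{\Theta_j+\ell V_j}+\epsilon_jV_j\,I(V_j\le1), \tag{5.7}$$
where $\epsilon_j=C\exp(-cl_j^{1/4})$ if $b<1$, and $\epsilon_j=Ce^{-c\tau_j}$ if $b\ge1$.

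If $V_j>1$, then $D_j=\Theta_j\le B^2t_{j_0}^{-2k}=o(V_j)$, and (5.7) holds. If $V_j\le1$, then $l_j\le nV_j\le n$, so Lemma 6 applies. In its notation, $\Theta_j=(1+o(1))V_j\rho$ and $D_j=(1+o(1))V_j\mathcal E$. For $b<1$, use part (a). For $b\ge1$, use part (b), the inequality $\min(\rho,\tau_j)\le(1+\tau_j/\ell)\rho\ell/(\rho+\ell)$, and $\tau_j/\ell\to0$. This proves (5.7).

Since $w$ is monotone, $\pi$ times the weighted risk is at most
$$\int_0^{t_{j_0}}wv+\sum_{j\ge j_0}w(t_j)D_j . \tag{5.8}$$
From now on, let $\kappa$, $G$ and $\lambda_P$ correspond to the sample size $n/\ell$, and put $P'=P(n/\ell,\sigma)$. By (5.5), $\pi P'=\kappa^2B^2/2+\ell\int_0^\infty vG^2$. By Lemma 2, $P'\ge P(n,\sigma)\gtrsim V$.

*Low frequencies.* As $b<\varrho$, we have $\int_0^{t_{j_0}}v\langle s\rangle^{2k}=n^{-1+o(1)}$. Since $\sqrt w\le G+\kappa\langle s\rangle^k$, Minkowski's inequality gives
$$\int_0^{t_{j_0}}wv\le\int_0^{t_{j_0}}vG^2+o(P').$$

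*Main terms.* As in the proof of Lemma 2, with $\lambda=\lambda_P(t_j)$,
$$w(t_j)\frac{\Theta_j\,\ell V_j}{\Theta_j+\ell V_j}\le\kappa^2\langle t_j\rangle^{2k}\Theta_j+\ell\,G(t_j)^2V_j .$$
The first terms on the right sum to at most $\kappa^2B^2/2$. Since $G$ is nonincreasing, $G(t_j)^2V_j\le(1+o(1))\int_{\mathcal I_{j-1}}vG^2$ for $j>j_0$. The relation $V_j/V_{j-1}\to1$ implies $V_{j_0}=o(\sum_{j<j_0}V_j)$, so $\ell\,G(t_{j_0})^2V_{j_0}=o(P')$. Thus the low frequencies and the main terms together contribute at most $(1+o(1))\pi P'$ to (5.8).

*Remainders.* The blocks with $t_j\le T$ contribute at most $o(1)\sum_{t_j\le T}w(t_j)V_{j-1}=o(V)$. The other blocks contribute at most $w(T)\sum\epsilon_j$, where the sum is over $j$ with $t_j>T$ and $V_j\le1$.

This sum is smaller than every negative power of $T$. For $b<1$, this follows from $l_j\asymp t_j^{(1-b)/2}$. For $b\ge1$, there are $O(T^\varrho)$ terms and $\tau_j/\ln T\to\infty$. By (5.2), the remainders total $o(V)=o(P')$.

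This proves the first assertion. The others follow from the lower bound $R_w\ge(1-o(1))P$ at the sample size $\lfloor n/\ell\rfloor$, because $P$ is nonincreasing in $n$ by (3.1). ∎

**Proof of Theorem 4.** By Table 1,
$$R_i(n,\sigma)\asymp n^{-\vartheta}(\ln n)^{-[2\alpha+2k_i+\vartheta(b-1-2k_i-2a)]/b}.$$
With Theorem 3, this gives the upper bound. It also gives $R_2/R_1\asymp(\ln n)^{-c_0}$, where $c_0=2(k_2-k_1)(1-\vartheta)/b>0$.

Let $T$ correspond to $k_1$, so that $R_1\asymp w(T)T^{-2k_1}$. Take $N=1$ and $L=C\Lambda$. Choose $C$ so large that $\|p\|_{k_2}\le B/2$ and that Lemma 3(b) applies with $\varepsilon=1$ for $u\le T$. In Lemma 5, take
$$\epsilon^2=c_1LT^{-2k_1},\qquad2du^b=2dT^b-\ln(c_2\ln\ln n).$$
Then $\epsilon\to0$, $u\le T$ and $u\sim T$. We have $f_0\in\mathcal S(k_2,B)$, and $f_1\in\mathcal S(k_1,B)$ if $c_1$ is small.

Since $v(T)\asymp T^{b-1-2k_1}$, we get $n\epsilon^2\mathcal J(u)\le\epsilon^2/v(u)\lesssim c_2\ln\ln n$. Choose $c_2$ so small that $\exp(n\epsilon^2\mathcal J(u))\le(\ln n)^{c_0/2}$. Further,
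$$w(u+\delta)\asymp w(u)\asymp w(T)(\ln\ln n)^\vartheta,\qquad\text{so}\qquad D^2\gtrsim R_1(\ln\ln n)^\vartheta .$$
If the weighted risk of an estimator at $f_0$ exceeds $R_2(\ln\ln n)^\vartheta$, the claim holds with $i=2$. Otherwise, Lemma 5 shows that its weighted risk at $f_1$ is at least $(1-O((\ln n)^{-c_0/4}))D^2/4$, and the claim holds with $i=1$. ∎

### 5.2 Supplementary statements and their proofs

The lower bounds perturb a widely spread density by trigonometric sums. This follows the approach used for direct observations by Golubev (1992) and Dalelane (2005). Our window is band-limited, has Cauchy-type tails, and generates a partition of unity. These properties let us handle $w$ and $\psi$ even when they vary exponentially fast.

Fix an integer $N\ge1$ and let $A=2\pi N$. Constants in Lemmas 3–5 may depend on $N$. Put
$$q(x)=\int_{x-1/2}^{x+1/2}\frac{1-\cos Ay}{\pi Ay^2}\,dy,\qquad Q=\int q^2 .$$
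This is the convolution of a Fejér density with the uniform density on $[-1/2,1/2]$. It has the following properties:

- $0<q\le1$ and $\sum_{l\in\mathbb Z}q(x+l)=1$;
- $q(x)\asymp\langle x\rangle^{-2}$ and $|q'(x)|\lesssim\langle x\rangle^{-2}$;
- $q^*$ is Lipschitz and vanishes outside $(-A,A)$;
- $Q\to1$ as $N\to\infty$.

For $L\ge1$, let $p(x)=q(x/L)/L$, $\delta=2\pi/L$ and $\tilde p(x)=Ep(x-\xi)$. Then $p^*$ vanishes outside $(-N\delta,N\delta)$, and $\|p\|_k^2=O(1/L)$. For $u\ge N\delta$, both $p^*$ and $(p^2)^*$ vanish at $2u$. Hence, for every phase $\varphi$,
$$\int p\cos^2(ux+\varphi)\,dx=\frac12,\qquad\int p^2\cos^2(ux+\varphi)\,dx=\frac Q{2L}. \tag{5.9}$$
Let $\mathcal J(u)$ be the larger of the two values of $\int\{E(pe)(x-\xi)\}^2/\tilde p(x)\,dx$ for $e(x)=\cos ux$ and $e(x)=\sin ux$.

**Lemma 3.** *Let (A4) hold and $u\ge N\delta$.*

*(a) If $L$ is large enough and $u-N\delta\ge s_0$, then $\mathcal J(u)\lesssim\sup_{|s-u|\le N\delta}\big(|\psi(s)|^2+\delta^2|\psi'(s)|^2\big)$.*

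*(b) For each $\varepsilon>0$ there is $L_0$ such that $\mathcal J(u)\le(1+\varepsilon)|\psi(u)|^2/2$ whenever $L\ge L_0\langle u\rangle^{(b-1)_+}$.*

**Proof.** Since $\ln q$ is Lipschitz, $\tilde p\ge p\,Ee^{-C|\xi|/L}=(1-o(1))p$ as $L\to\infty$. Put $H(x)=E[p(x-\xi)e^{iu\xi}]$, so that $H^*(t)=q^*(Lt)\psi(u+t)$. Up to sign, $E(pe)(x-\xi)$ is the real or the imaginary part of $e^{-iux}H(x)$.

Suppose that $F^*(t)=q^*(Lt)\chi(t)$ with $\chi\in C^1[-N\delta,N\delta]$. By Plancherel's theorem,
$$\int\frac{|F|^2}p\lesssim L\int\Big(1+\frac{x^2}{L^2}\Big)|F|^2\lesssim L\int\Big(|F^*|^2+\frac{|(F^*)'|^2}{L^2}\Big)\lesssim\sup_{|t|\le N\delta}\big(|\chi|^2+\delta^2|\chi'|^2\big). \tag{5.10}$$
Taking $F=H$ proves (a).

For (b), write $H=\psi(u)p+F$. By (5.9) and the triangle inequality in $L_2(dx/\tilde p)$, it suffices to prove that $\int|F|^2/\tilde p=o(|\psi(u)|^2)$ as $\delta\langle u\rangle^{(b-1)_+}\to0$.

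If $u\ge s_0+1$, apply (5.10) with $\chi(t)=\psi(u+t)-\psi(u)$. By (A4), $|\psi(u+t)|\lesssim|\psi(u)|$ for $|t|\le N\delta$. Therefore $|\chi|+\delta|\chi'|\lesssim\delta\langle u\rangle^{(b-1)_+}|\psi(u)|$, as required.

If $u<s_0+1$, then $|\psi(u)|\ge c$. Also $|F(x)|\le E|p(x-\xi)-p(x)|\le3\tilde p(x)$ for large $L$. Hence
$$\int|F|^2/\tilde p\le3E\int|q(x-\xi/L)-q(x)|\,dx\to0 .\qquad∎$$

For the next lemma, let $u_j=j\delta$, $e_{j1}(x)=\cos u_jx$ and $e_{j2}(x)=\sin u_jx$. Given numbers $r_j\ge0$ for $N\le j\le J$, put
$$\theta_j=r_jv(u_j),\qquad Z=\sum_{j=N}^J\sum_{i=1}^2\sqrt{2\theta_j}\,z_{ji}e_{ji},\qquad f_z=p\,(1+Z).$$
Let the $z_{ji}$ be i.i.d. with a symmetric $C^1$ density $\varpi$, supported in $[-M,M]$, whose Fisher information $I(\varpi)$ is finite. Fix $\varepsilon\in(0,1/2]$. Call $z$ *good* if $\sup|Z|\le\varepsilon$ and $\|f_z\|_k\le B$.

**Lemma 4.** *One has*
$$\|pZ\|_k^2\le\delta\sum_j\theta_j\langle u_{j+N}\rangle^{2k}(z_{j1}^2+z_{j2}^2). \tag{5.11}$$
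*Let (A4) hold, let $w$ be a monotone weight, and let $L\ge L_0\langle u_J\rangle^{(b-1)_+}$, with $L_0$ from Lemma 3(b). Suppose that for each $(j,i)$ the event*
$$\Omega_{ji}=\{z\text{ is good for every value of }z_{ji}\text{ in }[-M,M]\}$$
*has probability at least $1-\varepsilon$. Then, with $K=(1+\varepsilon)/(1-\varepsilon)$,*
$$R_w\ge(1-\varepsilon)\frac{Q^2\delta}\pi\sum_{j=N}^J\frac{w(u_{j+N})\,v(u_j)\,r_j}{Kr_j+I(\varpi)} .$$

**Proof.** By the partition of unity, $\int pF=L^{-1}\int_0^LF$ for every bounded $L$-periodic $F$. Thus $\int f_z=1$, so $f_z\in\mathcal S(k,B)$ for good $z$. For the same reason, the functions $\sqrt{2p}\,e_{ji}$ are orthonormal in $L_2(\mathbb R)$.

The transform $(pe_{ji})^*$ vanishes for $|s|\ge u_{j+N}$. Let $Z_t$ be the part of $Z$ with $u_{j+N}>t$. Since $p\le1/L$,
$$\int_{|s|>t}|(pZ)^*|^2\le2\pi\int p^2Z_t^2\le\delta\int pZ_t^2=\delta\sum_{u_{j+N}>t}\theta_j(z_{j1}^2+z_{j2}^2).$$
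Integrate this inequality against $d\langle t\rangle^{2k}$ on $(0,\infty)$ and add its version for $t=0$. This gives (5.11).

For a function $\phi$ of the frequency, put $[\phi]_{ji}=(2\pi)^{-1}\int\phi\,\overline{(pe_{ji})^*}$. If $\phi=F^*$ with $F\in L_2$, then $[\phi]_{ji}=\int Fpe_{ji}$. Bessel's inequality then gives
$$2\sum_{j,i}|[\phi]_{ji}|^2\le\int p|F|^2\le\frac1{2\pi L}\int|\phi|^2 .$$
Apply this to $\phi\,I(w>y)$, retain the terms with $w(u_{j+N})>y$, and integrate over $y>0$. Since $w$ is monotone, the truncation does not affect the retained terms. We obtain
$$\frac1{2\pi}\int w|\phi|^2\ge2L\sum_{j,i}w(u_{j+N})\,|[\phi]_{ji}|^2 . \tag{5.12}$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose a parameter $t$ has prior density $\varpi$ and the Fisher information of the sample is at most $I_0$ for all $t$. Then every estimator of $t$ has Bayes quadratic risk at least $1/(I_0+I(\varpi))$. The regularity conditions hold below, because the density of $Y_1$ is positive, affine in $t$, and has a bounded score.

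Fix $(j,i)$ and all the other coordinates so that $\Omega_{ji}$ holds, and let $t=z_{ji}$. The density of $Y_1$ is at least $(1-\varepsilon)\tilde p$. By Lemma 3(b), the Fisher information of the sample is at most $2n\theta_j\mathcal J(u_j)/(1-\varepsilon)\le Kr_j$. By (5.9), $[f_z^*]_{ji}$ is a real affine function of $t$ with slope $\sqrt{2\theta_j}\,Q/(2L)$. Hence, for any estimator $\hat\phi$,
$$\int E_z\big|[\hat\phi-f_z^*]_{ji}\big|^2\varpi(t)\,dt\ge\frac{\theta_jQ^2}{2L^2\,(Kr_j+I(\varpi))}. \tag{5.13}$$

The maximal risk is at least the prior integral of the risk over the good $z$. Apply (5.12) to $\hat\phi-f_z^*$, and restrict the integral of the $(j,i)$ term to $\Omega_{ji}$. This event does not involve $z_{ji}$, so (5.13) applies. Summing over $j$ and $i$, and using $2/L=\delta/\pi$, gives the result. ∎

The next lemma is a constrained risk inequality of the type introduced by Brown and Low (1996).

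**Lemma 5.** *Let $N=1$, $u\ge\delta$, $0<\epsilon\le1$, $f_0=p$ and $f_1=p\,(1+\epsilon\cos ux)$. These are pdfs, and $\|f_1-f_0\|_k^2\lesssim\epsilon^2\langle u+\delta\rangle^{2k}/L$. For a positive monotone weight $w$,*
$$D^2:=\frac1{2\pi}\int w|f_1^*-f_0^*|^2\ge\frac{\epsilon^2Q}{2L}\,w(u+\delta).$$
*The weighted risks $\mathcal R_0,\mathcal R_1$ of any estimator at $f_0,f_1$ satisfy*
$$\mathcal R_1\ge\frac{D^2}4\Big(1-\frac2D\sqrt{\mathcal R_0\exp\{n\epsilon^2\mathcal J(u)\}}\Big).$$
*In particular, $\max(\mathcal R_0,\mathcal R_1)\gtrsim D^2$ if $n\epsilon^2\mathcal J(u)\lesssim1$.*

**Proof.** The transform of $p\cos ux$ vanishes unless $u-\delta<|s|<u+\delta$. With (5.9), this proves the claims about $f_0$, $f_1$ and $D$.

Under $f_0$, the likelihood ratio of the two samples has second moment at most $(1+\epsilon^2\mathcal J(u))^n\le\exp\{n\epsilon^2\mathcal J(u)\}$. Consider the event that the weighted distance from $\hat\phi$ to $f_0^*$ is at least $D/2$. Under $f_0$, its probability is at most $4\mathcal R_0/D^2$. By the Cauchy–Schwarz inequality, its probability under $f_1$ is at most $2D^{-1}(\mathcal R_0\exp\{n\epsilon^2\mathcal J(u)\})^{1/2}$. Outside this event, the distance from $\hat\phi$ to $f_1^*$ is at least $D/2$. ∎

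**Lemma 6.** *Let $\mathcal I$ be an interval of length $l$, and put $\|\phi\|^2=(n/l)\int_{\mathcal I}|\phi|^2$. Write $\mu=f_Y^*$, $\hat\mu=\hat f_Y^*$, $\rho=\|\mu\|^2$, $\hat\lambda=(1-\tau/\|\hat\mu\|^2)_+$ and $\mathcal E=E\|\hat\lambda\hat\mu-\mu\|^2$. There are constants $l_0,c,C$, depending only on $B$, such that the following hold.*

*(a) If $l_0\le l\le n$ and $\tau=1+l^{-1/16}$, then $\mathcal E\le(1+Cl^{-1/16})\dfrac\rho{1+\rho}+C\exp(-cl^{1/4})$.*

*(b) If $\tau\ge16$, then $\mathcal E\le(1+4\tau^{-1/2})^2\min(\rho,\tau)+Ce^{-c\tau}$.*

**Proof.** Let $\zeta=\hat\mu-\mu$ and $t=1-\hat\lambda$. Then
$$1-B^2/l\le E\|\zeta\|^2\le1,\qquad\hat\lambda\hat\mu-\mu=\zeta-t\hat\mu=\hat\lambda\zeta-t\mu,\qquad t\|\hat\mu\|\le\min(\|\hat\mu\|,\sqrt\tau). \tag{5.14}$$

(a) We have $\|\zeta\|=\sup_\phi\sum_{j=1}^nF_\phi(Y_j)$, where $\phi$ runs over a countable dense subset of the unit ball of $L_2(\mathcal I)$ and
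$$F_\phi(y)=(nl)^{-1/2}\,\mathrm{Re}\int_{\mathcal I}\overline{\phi(s)}\,(e^{isy}-\mu(s))\,ds .$$
These functions are centered and bounded by $2/\sqrt n$. By the Cauchy–Schwarz inequality and $\int|f_Y^*|^2\le B^2$,
$$n\,\mathrm{Var}\,F_\phi(Y_1)\le\frac1l\iint_{\mathcal I^2}\overline{\phi(s)}\phi(s')f_Y^*(s-s')\,ds\,ds'\le Bl^{-1/2}. \tag{5.15}$$

We use the inequality of Bousquet (2002). Let $S$ be the supremum of $\sum_jF(Y_j)$ over a countable class of centered functions with $|F|\le b_0$ and $n\,\mathrm{Var}\,F(Y_1)\le v_0$. Then, for $x>0$,
$$\Pr\big(S\ge ES+\sqrt{2x(v_0+2b_0ES)}+b_0x/3\big)\le e^{-x}.$$
Since $l\le n$, this gives
$$\Pr\big(\|\zeta\|\ge1+C\sqrt x\,l^{-1/4}+Cx\,l^{-1/2}\big)\le e^{-x}. \tag{5.16}$$
Put $\varepsilon=l^{-1/16}$. Integration of (5.16) yields $E\|\zeta\|^4\le C$ and $E(\|\zeta\|^2-1)_+\le C\varepsilon^4$. With (5.14), it follows that $E\big|\|\zeta\|^2-1\big|\le C\varepsilon^4$.

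First let $\rho\le\varepsilon^2/36$. By (5.16) with $x=l^{1/4}$, the inequality $\|\zeta\|\le1+\varepsilon/6$ holds outside an event of probability at most $\exp(-l^{1/4})$. When it holds, $\|\hat\mu\|^2\le(1+\varepsilon/3)^2\le\tau$. The loss then equals $\rho$, which is at most $(1+\varepsilon)\rho/(1+\rho)$. On the exceptional event the loss is at most $(\|\zeta\|+1)^2$, and the Cauchy–Schwarz inequality gives the remainder term.

Now let $\rho>\varepsilon^2/36$. Put $S_0=\mathrm{Re}(\zeta,\mu)/\|\mu\|$, where $(\cdot,\cdot)$ is the inner product of $\|\cdot\|$. By (5.15), $ES_0^2\le B\varepsilon^8$. Expanding the square gives
$$\|\zeta-t\hat\mu\|^2=\Phi(\|\hat\mu\|^2)+(1-2t)(\|\zeta\|^2-1)-2t\|\mu\|S_0,$$
where $\Phi(y)=y-1$ for $y\le1+\varepsilon$, and $\Phi(y)=1-(1-\varepsilon^2)/y$ for $y\ge1+\varepsilon$. The function $\Phi$ is increasing and concave, and $E\|\hat\mu\|^2\le1+\rho$. By Jensen's inequality,
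$$E\Phi(\|\hat\mu\|^2)\le\Phi(1+\rho)\le(1+\varepsilon)\rho/(1+\rho).$$
Since $\|\hat\mu\|\ge\|\mu\|+S_0$, (5.14) gives $t\|\mu\|\le\sqrt2+|S_0|$. So the other two terms of the expansion have expectation at most $C\varepsilon^4\le C'\varepsilon^2\rho/(1+\rho)$. This proves (a).

(b) Changing one observation changes $\|\zeta\|$ by at most $2/\sqrt n$. The bounded differences inequality gives $\Pr(\|\zeta\|\ge1+x)\le e^{-x^2/2}$.

If $\rho\le\tau/4$, then $\hat\lambda=0$ unless $\|\zeta\|>\sqrt\tau/2$. That event has probability at most $e^{-\tau/32}$, and on it the loss is at most $4\|\zeta\|^2$. Hence $\mathcal E\le\rho+Ce^{-\tau/64}$.

If $\rho>\tau/4$, then (5.14) gives $\|\zeta-t\hat\mu\|\le2\|\zeta\|+\sqrt{\min(\rho,\tau)}$. Therefore
$$\sqrt{\mathcal E}\le2+\sqrt{\min(\rho,\tau)}\le(1+4\tau^{-1/2})\sqrt{\min(\rho,\tau)} .\qquad∎$$

## References

Berkson, J. (1950). Are there two regressions? *J. Amer. Statist. Assoc.* 45, 164–180.

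Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 495–500.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Butucea, C. and Tsybakov, A. B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* 10, 247–282.

Dalelane, C. (2005). Exact minimax risk for density estimators in non-integer Sobolev classes. arXiv:math/0504383.

Delaigle, A. (2007). Nonparametric density estimation from data with a mixture of Berkson and classical errors. *Canad. J. Statist.* 35, 89–104.

Efromovich, S. (1997). Density estimation for the case of supersmooth measurement error. *J. Amer. Statist. Assoc.* 92, 526–535.

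Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* 36, 1127–1155.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Golubev, G. K. (1992). Nonparametric estimation of smooth probability densities in $L_2$. *Probl. Inf. Transm.* 28, 44–54.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Lacour, C. (2006). Rates of convergence for nonparametric deconvolution. arXiv:math/0611692.

Long, J. P., El Karoui, N. and Rice, J. A. (2016). Kernel density estimation with Berkson error. *Canad. J. Statist.* 44, 142–160.

Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* 45; arXiv:1411.1660.

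Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* 12, 351–370.

Rimal, R. and Pensky, M. (2018). Density deconvolution with small Berkson errors. arXiv:1810.07016.

Tsybakov, A. B. (2000). On the best rate of adaptive estimation in some inverse problems. *C. R. Acad. Sci. Paris Sér. I Math.* 330, 835–840.
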